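# A single Huber chain for Nesterov flows and iterates below critical damping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the flow $X''+\frac rtX'+\nabla F(X)=0$ started at rest, and the unit-step Nesterov iteration with momentum $k/(k+r)$. The objective $F$ is convex, has a 1-Lipschitz gradient and attains its minimum. Goyal [1] proved that on $\ell^2$ each dynamics is bounded for all such objectives exactly when $r\ge3$. We give a shorter proof of both thresholds. The counterexample is an explicit sum of one-sided Huber functions of consecutive coordinate differences. Escape follows from one double integral and an induction along the coordinates, without an energy estimate or a comparison between iterates and flow. The same objective and starting point work for every $0<r<3$ and for both dynamics, and the minimizer is unique. The construction requires infinite dimension.

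**Contents**

1. Introduction
2. Statements
3. The Huber chain
4. Solutions from rest
5. Continuous time: escape for $0<r<3$
6. The positive side in continuous time
7. The discrete iteration
8. Related work and novelty
9. Open questions
10. Verification and AI disclosure

## 1 Introduction

The equation

$$X''(t)+\frac rtX'(t)+\nabla F(X(t))=0,\qquad t>0,\qquad X(0)=b,\quad X'(0)=0, \tag{1.1}$$

is the model of Nesterov's method due to Su, Boyd and Candès [2]. If $F$ is convex with a minimizer and $r\ge3$, their energy keeps the trajectory bounded. Goyal [1] showed that boundedness fails in Hilbert space for every $0<r<3$, for the flow and for the iteration, even when $\nabla F$ is Lipschitz. Morteza [4] later obtained escaping flows with a Lipschitz gradient in the plane. For $1<r<3$, both proofs rest on lower bounds for the energy of a trajectory oscillating across a valley.

We replace the oscillations by a sequence of single pushes. To see why this should work, let $r>1$ and push a particle from rest with a constant force, under friction $r/t$. If the force stops after a distance $d$, the particle coasts to a total distance $\frac{r+1}{r-1}d$.

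Now let one coordinate exceed the next by $m$, and let a constant force lower the first and raise the second until they meet. Each is pushed over a distance $m/2$, so the second eventually rises by

$$\frac{r+1}{2(r-1)}\,m,$$

which exceeds $m$ exactly when $r<3$. A much weaker force can then repeat the operation on the second and third coordinates, and so on.

The proof does not need to follow the coordinates accurately. Each force has a fixed sign, and the neighboring forces can only widen the gap on which it acts. One-sided estimates therefore suffice.

The escape argument is Section 5, and Section 7 checks that it applies unchanged to the iteration. We include the standard existence proof and the classical bounds for $r\ge3$, so no result of [1] is used. Section 8 compares the proofs and credits the ingredients.

## 2 Statements

A function $F$ on a real Hilbert space $H$ is *admissible* if it is convex and Fréchet differentiable, has a globally 1-Lipschitz gradient, and attains its minimum. A *solution from $b$* is a map $X\in C^1([0,\infty);H)$ that is twice differentiable for $t>0$ and satisfies (1.1). These are the "actual solutions" of [1]. The *iterates from $b$* are given by

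$$X_0=Y_0=b,\qquad X_{k+1}=Y_k-\nabla F(Y_k),\qquad Y_{k+1}=X_{k+1}+\beta_k(X_{k+1}-X_k), \tag{2.1}$$

where $\beta_k=k/(k+r)$. Sequences are indexed by $\mathbb N=\{0,1,\dots\}$.

The first statement contains Theorems 2.1 and 2.4 of [1].

**Theorem 2.1** (Continuous and discrete thresholds)**.** *Let $H=\ell^2(\mathbb N;\mathbb R^2)$ and $r>0$. The solutions of (1.1) are bounded for all admissible $F$ and all $b$ if and only if $r\ge3$. The same equivalence holds for the iterates (2.1). In detail:*

*(a) Let $r\ge3$, let $F$ be admissible on any real Hilbert space, and let $z$ minimize $F$. Then $\|X(t)-z\|\le\|b-z\|$ and $\|X_k-z\|\le\|b-z\|$ for all $t$ and $k$.*

*(b) Let $b_n=2^{-n}(2,1)/16$. There is an admissible $F\ge0$ on $H$, with $F(0)=0$ and $\|\nabla F\|\le2$, such that for every $0<r<3$ a solution from $b$ exists and satisfies $\|X(t)\|\to\infty$, and the iterates from $b$ satisfy $\|X_k\|\to\infty$.*

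Part (b) comes from the following example. Write $u^+=\max\{u,0\}$.

**Theorem 2.2** (An explicit chain)**.** *On $\ell^2=\ell^2(\mathbb N;\mathbb R)$, with the convention $x_{-1}=0$, let*

$$\Phi(x)=\sum_{j\ge0}\int_0^{x_{j-1}-x_j}\varphi_j(u)\,du,\qquad \varphi_j(u)=\min\Big\{\frac{u^+}{4},\frac1{j!}\Big\},\qquad p=(2^{-j})_{j\ge0}.$$

*Then $\Phi$ is admissible, $\|\nabla\Phi\|\le4$, and $\Phi\ge0$ with equality only at $0$. For every $0<r<3$ there is a solution from $p$. Every such solution satisfies $\|X(t)\|\to\infty$, and the iterates from $p$ satisfy $\|X_k\|\to\infty$.*

**Corollary 2.3.** *Let $H$ be a separable infinite-dimensional real Hilbert space and let $b\in H\setminus\{0\}$. There is an admissible $F\ge0$, vanishing only at $0$ and with $\|\nabla F\|\le4\|b\|$, whose solutions and iterates from $b$ exist and tend to infinity in norm for every $0<r<3$.*

The point $b$ in Theorem 2.1(b) has norm $\frac18\sqrt{5/3}<\frac12$, so the corollary implies that statement.

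## 3 The Huber chain

### 3.1 The potential

Put $(Dx)_j=x_{j-1}-x_j$. Then $\|D\|\le2$ and $(D^*a)_j=a_{j+1}-a_j$.

Each $\varphi_j$ is nondecreasing, is $\frac14$-Lipschitz and vanishes at $0$. Hence the $j$th term of $\Phi$ is convex and lies between $0$ and $(Dx)_j^2/8$, so $\Phi$ is finite, convex and nonnegative. Write $\varphi(u)=(\varphi_j(u_j))_{j\ge0}$. Summing the scalar Taylor estimates gives

$$0\le\Phi(x+h)-\Phi(x)-\langle\varphi(Dx),Dh\rangle\le\tfrac18\|Dh\|^2 .$$

Thus $\Phi$ has the Fréchet gradient $D^*\varphi(Dx)$. In coordinates,

$$-\nabla\Phi(x)_j=\varphi_j\big((Dx)_j\big)-\varphi_{j+1}\big((Dx)_{j+1}\big). \tag{3.1}$$

This gradient is Lipschitz with constant $2\cdot\frac14\cdot2=1$, and its norm is at most $2(\sum_j (j!)^{-2})^{1/2}<4$. Finally, $\Phi(x)=0$ means $0\le x_0\le x_1\le\cdots$, and the only such sequence in $\ell^2$ is $0$.

### 3.2 Changing the starting point

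Corollary 2.3 follows from Theorem 2.2 by a change of variables. Let $c=\|b\|/\|p\|\le\|b\|$, choose a unitary map $U:\ell^2\to H$ with $cUp=b$, and define $F(cUx)=c^2\Phi(x)$. Then $\nabla F(cUx)=cU\nabla\Phi(x)$. So $F$ has the stated properties, and $x\mapsto cUx$ identifies the solutions and iterates for $\Phi$ from $p$ with those for $F$ from $b$.

## 4 Solutions from rest

Let $r>0$. For a continuous scalar or vector function $a$ on $[0,\infty)$, define its *response*

$$(\mathcal Ra)(t)=\int_0^t\!\int_0^\sigma\Big(\frac\tau\sigma\Big)^ra(\tau)\,d\tau\,d\sigma. \tag{4.1}$$

The equation in (1.1) reads $(t^rX')'=-t^r\nabla F(X)$, so every solution satisfies

$$X=b-\mathcal R[\nabla F(X)]. \tag{4.2}$$

Conversely, a continuous solution of (4.2) has $X'(t)=-t^{-r}\int_0^t\tau^r\nabla F(X(\tau))\,d\tau$. This is $O(t)$ as $t\downarrow0$, and differentiating once more gives (1.1).

For admissible $F$, take the Picard iterates $X^{(0)}=b$ and $X^{(n+1)}=b-\mathcal R[\nabla F(X^{(n)})]$. Since $(\tau/\sigma)^r\le1$ in (4.1), induction gives

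$$\|X^{(n+1)}(t)-X^{(n)}(t)\|\le\|\nabla F(b)\|\frac{t^{2n+2}}{(2n+2)!}.$$

They therefore converge locally uniformly on $[0,\infty)$ to a solution of (4.2).

## 5 Continuous time: escape for $0<r<3$

### 5.1 Displacements along the links

Let $X$ be a solution for $\Phi$ from $p$. The force in link $j$ and its response are

$$a_j(t)=\varphi_j\big((DX(t))_j\big)\in[0,1/j!],\qquad s_j=\mathcal Ra_j .$$

Each $s_j$ is nonnegative and nondecreasing. By (3.1) and (4.2),

$$X(t)_j=2^{-j}+s_j(t)-s_{j+1}(t). \tag{5.1}$$

For $j\ge1$ this gives

$$(DX(t))_j=2^{-j}+s_{j-1}(t)-2s_j(t)+s_{j+1}(t)\ \ge\ 2^{-j}+s_{j-1}(t)-2s_j(t+1).$$

The shift to $t+1$ is made only so that the argument also covers the iteration. Since $\varphi_j(u)=1/j!$ for $u\ge4/j!$, we obtain for $j\ge1$

$$a_j(t)=\frac1{j!}\qquad\text{whenever}\qquad 2^{-j}+s_{j-1}(t)\ \ge\ 2s_j(t+1)+\frac4{j!}. \tag{5.2}$$

### 5.2 One overshoot

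**Lemma 5.1.** *Let $0<r<3$. There are constants $\kappa,T_*>0$ and $1<q<2\le N$, depending only on $r$, with the following property. If $T\ge T_*$, $0\le a\le\varepsilon$ and $s=\mathcal Ra$, then:*

*(i) $2s(t)+4\varepsilon\le\kappa\varepsilon T^2$ for $t\le T+1$;*

*(ii) if $a=\varepsilon$ on $[T/N,T]$, then $s(t)\ge q\kappa\varepsilon T^2$ for $t\ge NT$.*

*Proof.* As $N\to\infty$, the integral

$$I_N=\int_{1/N}^1\int_\tau^N\Big(\frac\tau\sigma\Big)^rd\sigma\,d\tau$$

increases to $\frac1{2(r-1)}$ if $r>1$, and to $\infty$ if $r\le1$. Because $r<3$, the limit exceeds $\frac1{r+1}$. We can therefore fix $N\ge2$, $\kappa$ and $q\in(1,2)$ with

$$\frac1{r+1}<\kappa<q\kappa<I_N. \tag{5.3}$$

By (4.1), $2s(t)\le\varepsilon t^2/(r+1)$, which gives (i) for large $T$. For (ii), restrict (4.1) to $T/N\le\tau\le T$ and $\tau\le\sigma\le NT$. Rescaling by $T$ gives $s(t)\ge\varepsilon T^2I_N$. □

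### 5.3 Propagation along the chain

For an integer $J\ge N^4$ and all $j\ge J$, define levels and times by

$$m_j=2^{-J}q^{\,j-J},\qquad T_j=\sqrt{j!\,m_j/\kappa}.$$

Since $J!\,2^{-J}\to\infty$, we may fix $J$ so that $T_J\ge T_*$. We have $T_{j+1}/T_j=\sqrt{q(j+1)}\ge N^2$, that is,

$$NT_j\le T_{j+1}/N. \tag{5.4}$$

We claim that for every $j\ge J$,

$$2^{-j}+s_{j-1}(t)\ge m_j\qquad\text{for all }t\ge T_j/N. \tag{5.5}$$

This holds for $j=J$ because $m_J=2^{-J}$. Suppose it holds for $j$, and apply Lemma 5.1 to $a_j$ with $\varepsilon=1/j!$ and $T=T_j$, so that $\kappa\varepsilon T^2=m_j$. Part (i) gives $2s_j(t+1)+4/j!\le m_j$ for $t\le T_j$. By (5.5) and (5.2), $a_j=1/j!$ on $[T_j/N,T_j]$. Part (ii) now gives

$$s_j(t)\ge qm_j=m_{j+1}\qquad\text{for all }t\ge NT_j. \tag{5.6}$$

By (5.4), this implies (5.5) for $j+1$. Hence (5.5) and (5.6) hold for all $j\ge J$.

Now let $j\ge J$ and $NT_j\le t\le NT_{j+1}$. Then $t\le T_{j+2}/N$ by (5.4). Part (i), applied to $a_{j+2}$ with $T=T_{j+2}/N\ge T_*$, gives

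$$s_{j+2}(t)\le\frac{m_{j+2}}{2N^2}=\frac{q^2m_j}{2N^2}\le\frac{m_j}2.$$

Together with (5.1) and (5.6), this yields

$$\sqrt2\,\|X(t)\|\ \ge\ X(t)_j+X(t)_{j+1}\ \ge\ s_j(t)-s_{j+2}(t)\ \ge\ \frac{m_j}2 .$$

The intervals $[NT_j,NT_{j+1}]$ cover $[NT_J,\infty)$, and $m_j\to\infty$. Therefore $\|X(t)\|\to\infty$. □

## 6 The positive side in continuous time

This is the energy argument of [2]. Let $r\ge3$, let $z$ minimize $F$, and let $B$ be the closed ball with center $z$ and radius $\|b-z\|$. Put $\theta=t/(r-1)$, $\delta=F(X)-F(z)$ and $Z=X+\theta X'$. By (1.1), $Z'=-\theta\nabla F(X)$, so

$$\frac d{dt}\Big(\theta^2\delta+\frac12\|Z-z\|^2\Big)=\theta\Big(\frac{2\delta}{r-1}-\langle\nabla F(X),X-z\rangle\Big)\le0$$

by convexity. Hence $Z(t)\in B$ for all $t$. Since $(t^{r-1}X)'=(r-1)t^{r-2}Z$, the point $X(t)$ is a weighted average of $Z$ over $[0,t]$, and so lies in $B$. This is Theorem 2.1(a) for the flow.

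## 7 The discrete iteration

Section 5.3 used only $s_j\ge0$, the bounds $0\le a_j\le1/j!$, the relations (5.1) and (5.2), and Lemma 5.1. We verify these for the iteration, with $t$ ranging over $\mathbb N$ and $X(k)=X_k$. The parameters $T$ and $T_j$ remain real.

### 7.1 Displacements along the links

For a scalar sequence $a\ge0$, define the response $s=\mathcal Ra$ and its extrapolation $\hat s$ by

$$s(0)=\hat s(0)=0,\qquad s(k+1)=\hat s(k)+a(k),\qquad \hat s(k+1)=s(k+1)+\beta_k\big(s(k+1)-s(k)\big).$$

The increments $d_k=s(k+1)-s(k)$ satisfy

$$d_0=a(0),\qquad d_{k+1}=\beta_kd_k+a(k+1). \tag{7.1}$$

They are nonnegative, so $0\le s(k)\le\hat s(k)\le s(k+1)$.

For the iterates of $\Phi$ from $p$, let $a_j(k)=\varphi_j((DY_k)_j)\in[0,1/j!]$ and $s_j=\mathcal Ra_j$. By (2.1), (3.1) and linearity,

$$(X_k)_j=2^{-j}+s_j(k)-s_{j+1}(k),\qquad (Y_k)_j=2^{-j}+\hat s_j(k)-\hat s_{j+1}(k).$$

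The first identity is (5.1). The second gives $(DY_k)_j\ge2^{-j}+s_{j-1}(k)-2s_j(k+1)$ for $j\ge1$, which implies (5.2).

### 7.2 Overshoot and escape

We prove Lemma 5.1 for the discrete response, with $N,\kappa,q$ as in (5.3). Let $0\le a\le\varepsilon$.

Since $\beta_0=0$, we have $d_0,d_1\le\varepsilon$. Induction in (7.1) gives $d_k\le\varepsilon(k+r)/(r+1)$ for $k\ge1$. Summing,

$$2s(k)\le\varepsilon\Big(\frac{k^2}{r+1}+2k\Big),$$

and (i) follows for large $T$.

For (ii), solve (7.1) to get $d_l=\sum_{i\le l}a(i)\prod_{n=i}^{l-1}\beta_n$. For $n\ge1$ we have $\beta_n\ge e^{-r/n}\ge(1-1/n)^r$, so the product is at least $\big(\frac{i-1}{l-1}\big)^r$ when $2\le i\le l$. If $T\ge2N$, $a=\varepsilon$ on $[T/N,T]$ and $k\ge NT$, it follows that

$$\frac{s(k)}{\varepsilon T^2}\ \ge\ \frac1{T^2}\sum_{T/N\le i\le T}\ \sum_{i\le l<NT}\Big(\frac{i-1}{l-1}\Big)^r .$$

Up to boundary terms of total size $O(1/T)$, the right side is a Riemann sum of mesh $1/T$ for $I_N$. By (5.3) it exceeds $q\kappa$ for large $T$, which proves (ii).

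Section 5.3 now gives $\|X_k\|\to\infty$. This completes the proofs of Theorem 2.2, Corollary 2.3 and Theorem 2.1(b). □

### 7.3 The positive side

This argument is also classical; see [2, 5]. Let $r\ge3$ and take $z$ and $B$ as in Section 6. Put

$$\theta_k=\frac{k+r-1}{r-1},\qquad g_k=\nabla F(Y_k),\qquad \delta_k=F(X_k)-F(z),\qquad Z_k=\theta_kY_k-(\theta_k-1)X_k .$$

Because $\theta_{k+1}\beta_k=\theta_k-1$,

$$Z_{k+1}=\theta_kX_{k+1}-(\theta_k-1)X_k=Z_k-\theta_kg_k. \tag{7.2}$$

The Lipschitz bound and convexity give, for every $w$,

$$F(X_{k+1})\le F(Y_k)-\tfrac12\|g_k\|^2\le F(w)+\langle g_k,Y_k-w\rangle-\tfrac12\|g_k\|^2 .$$

Add the cases $w=X_k$ and $w=z$, multiplied by $\theta_k(\theta_k-1)$ and $\theta_k$ respectively. With (7.2), the result is

$$\theta_k^2\delta_{k+1}+\tfrac12\|Z_{k+1}-z\|^2\le\theta_k(\theta_k-1)\delta_k+\tfrac12\|Z_k-z\|^2 .$$

For $r\ge3$ we have $(k+r)(k+1)\le(k+r-1)^2$, that is, $\theta_{k+1}(\theta_{k+1}-1)\le\theta_k^2$. The right side of the last display is therefore nonincreasing in $k$. It starts at $\frac12\|b-z\|^2$, so $Z_k\in B$ for all $k$.

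By (7.2), $X_{k+1}$ lies on the segment from $X_k$ to $Z_{k+1}$. Since $X_0\in B$, all iterates lie in $B$. This completes the proof of Theorem 2.1. □

## 8 Related work and novelty

The two thresholds in Theorem 2.1 are due to Goyal [1]. For $1<r<3$, his proof takes Moreau envelopes of planar valleys built from an $\ell^p$ norm, with the exponent chosen according to $r$. It derives four inequalities for these envelopes and proves by contradiction, using two auxiliary functionals, that trajectories make long finite excursions. Rescaled valleys are then summed. The iteration needs a finite-horizon approximation by the flow and a second objective, and the range $r\le1$ has two further examples.

Here Lemma 5.1 and the induction of Section 5.3 replace all of those steps. Goyal also proves that one particular planar potential has threshold $r=2$ [1, Theorem 2.2]. That is a separate result, which we do not reprove.

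Morteza [3] gives explicit escaping planar flows for every $0<r<3$, but for $2<r<3$ their gradients are not Lipschitz. In [4] he obtains smooth planar objectives with Lipschitz gradient throughout $0<r<3$, which is stronger than our result for the flow as regards dimension. For $1<r<3$ that objective is built by successive perturbations. The proof uses convergence of the trajectory at each stage, an energy argument for excursions in a widening valley, a rescaling limit, and stability under all later perturbations. The main theorems of [3, 4] concern continuous time.

Our ingredients have precedents.

- Chains of consecutive differences go back to Nesterov's worst-case quadratic [6].
- One-sided Huber chains, whose saturated links pass motion from one coordinate to the next, are used by Ma and Zhang [7, Section 3.2] for a heavy-ball lower bound. They attribute the chain to Jung et al. (2026). This is the closest antecedent of $\Phi$ that we know.
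- Ever weaker terms acting on ever longer time scales appear in [1, 4], as does the monotonicity produced by a force of one sign.
- The extremal role of constant forces for $r<3$ is known from the study of $F(x)=|x|$ by Apidopoulos, Aujol and Dossal [8].

To our knowledge, the new points are the amplification argument of Section 5 and its two additional conclusions. One objective serves both dynamics for all $0<r<3$, and escape is compatible with a unique minimizer. The escaping examples of [1, 3, 4] have unbounded sets of minimizers, and [1, Section 10] asks what happens in Hilbert space when that set is bounded. Theorem 2.2 shows that the boundedness threshold is then still $r=3$.

## 9 Open questions

Each overshoot uses a new coordinate, so the proof does not decide whether the iterates (2.1) can be unbounded in finite dimension for $1<r<3$, a question raised in [1]. We also have not determined the fastest possible rate of escape for a given $r$.

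## 10 Verification and AI disclosure

The proof and this manuscript were produced by Claude, an AI system made by Anthropic. The proofs have not been checked in a proof assistant or peer reviewed. The Lean development accompanying [1] verifies the proofs of that paper and does not cover the argument given here.
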